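\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\title{Characterization of the Independence Patterns\\ of Extreme Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which groups of co-ordinates can be independent under an extreme point of the set of all $n$-dimensional copulas $(n\geq2)$, and we give a complete combinatorial answer. For instance, all pairs but one can be independent, whereas all pairs cannot. Every possible pattern is attained by a copula which is the only copula supported on some closed set, and such copulas are dense among those obeying the same independence constraints. For the same patterns, the corresponding margins of any copula with a continuous positive density on the open cube, such as a non-degenerate Gaussian copula, are exactly the margins of an extreme copula. As an application we determine the independence patterns of unique solutions of linear optimization problems with given continuous marginals.
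\end{abstract}

\section{Introduction}

Extreme copulas are usually pictured as models of very strong dependence. Ghosh and Bhandari [1] showed that they are singular in every dimension and that they are dense among all copulas; for $n=2$ see [3], [9]. Under each of the sufficient conditions for extremality in [1], some co-ordinate determines all the others with positive probability, and so is independent of none of them. The discrete case points the same way. An extreme $m\times\cdots\times m$ probability array with uniform marginals has at most $n(m-1)+1$ non-zero entries, so for $m\geq n$ not even one pair of its co-ordinates is independent. However, a three-dimensional example in [1] shows that the sufficient conditions are not necessary. This leads to our question: \emph{how much independence can an extreme copula have?}

The answer is as follows. Call a co-ordinate free if there is another co-ordinate of which it is not independent. A pattern of independence occurs in an extreme copula if and only if there is no pair of co-ordinates which forms an independent triple with every free co-ordinate (Theorems 5.1 and 6.2). In particular one dependent pair is enough, whatever the dimension. We also treat margins other than independent ones. For margins taken from a continuous positive density on the open cube, with at least one pair left unprescribed, we give a sufficient condition for them to be the margins of an extreme copula (Theorem 4.3). It always holds for the patterns just described, and it is also necessary when the joint law of the non-free co-ordinates is among the prescribed margins (Theorem 5.2).

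We have not found this question in the literature. Our test for extremality is that of Douglas [2] and Lindenstrauss [3]; see [5] for supports in dimension two and [6] for recent general criteria. The closest earlier construction is due to Losert [4], who found an extreme bivariate copula that is not concentrated on countably many graphs. Singular copulas with independent lower-dimensional margins are constructed in [7], and optimization over copulas with such margins is studied in [8]. Extreme points of such a constrained class exist by the Krein--Milman theorem, but we require extremality in the set of \emph{all} copulas. Our construction borrows the idea of the one-time pad [11]: one co-ordinate stores a random number, and another stores that number plus a message. The work lies in doing this over the reals, with a small error in mean, while keeping all the required margins exact.

\section{Preliminaries}

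\begin{defn}
A copula of dimension $n\geq 2$ is the distribution function of a random vector $X=(X_1,\ldots,X_n)$ whose co-ordinates are uniform on $[0,1]$. It is \emph{extreme} if it is not the midpoint of two different copulas.
\end{defn}

We identify a copula with the law of $X$. The copulas form a compact metric space under the uniform distance $d_\infty$, which induces weak convergence. A function $\sum_k a_k(x_k)$ with bounded Borel $a_k$ will be called \emph{additive}. It has the same integral under all copulas.

\begin{lem}[{[2], [3]}]
For a copula $P$ the following are equivalent: (a) $P$ is extreme; (b) every bounded Borel $h$ with $\E[h(X)\mid X_k]=0$ for all $k$ vanishes $P$-almost everywhere; (c) the additive functions are dense in $L^1(P)$.
\end{lem}
\begin{proof}
If $h$ violates (b) and $|h|\leq1$, then $P$ is the midpoint of the copulas $(1\pm h)P$. If $P=\frac12(P_1+P_2)$ with $P_1\neq P$, then $h=dP_1/dP-1$ violates (b). The Hahn--Banach theorem gives the equivalence of (b) and (c).
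\end{proof}

For continuous $\varphi$ on $[0,1]^n$ and $\varepsilon>0$, let $O(\varphi,\varepsilon)$ be the set of copulas $P$ with $\int|\varphi-a|\,dP<\varepsilon$ for some additive $a$. As the marginals are uniform, $a$ can be taken continuous, so this set is open. By Lemma 2.1 the set of extreme copulas is the intersection of the sets $O(\varphi,1/r)$, where $r\in\mathbb N$ and $\varphi$ runs through a countable uniformly dense family. In particular it is a $G_\delta$ set.

We also use the Hoeffding decomposition [10]. On a finite product of probability spaces let $A_k$ denote averaging over the $k$th variable. Every bounded measurable $h$ is the sum of the mutually orthogonal components
\[
h^T=\prod_{k\in T}(\mathrm{Id}-A_k)\prod_{k\notin T}A_k\,h .
\]
The component $h^T$ depends only on the variables in $T$ and has average zero in each of them. If $h$ depends only on the variables in $S$, then $h^T=0$ unless $T\subseteq S$.

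\section{Notations}

We write $[n]=\{1,\ldots,n\}$ and $x_S=(x_k)_{k\in S}$, and $\lambda$ is Lebesgue measure. A \emph{pattern} is a family $\K$ of subsets of $[n]$ which contains all singletons and is closed under taking subsets. The $\K$-\emph{margins} of a copula are the laws of $X_S$, $S\in\K$. The \emph{independence pattern} of $X$ consists of all $S$ such that the variables $X_k$, $k\in S$, are mutually independent. We denote by $\mathcal C_\K$ the compact convex set of copulas whose independence pattern contains $\K$.

\begin{defn}
Indices $i,i'$ are \emph{partners} if $\{i,i'\}\notin\K$. An index which has a partner is \emph{free}, and $J$ denotes the set of free indices. The \emph{core} of $\K$ is
\[
\K^\circ=\{S\subseteq[n]\mid S\cup\{i\}\in\K\text{ for all }i\in J\}.
\]
The pattern is \emph{admissible} if every member of $\K^\circ$ has at most one element.
\end{defn}

Members of the core contain no free index, since a partner could not be added to them. If $J=\emptyset$, every set lies in the core and $\K$ is not admissible. For $n=3$ the inadmissible patterns are those containing all pairs. For $n=4$ they are those containing all pairs or at least two triples.

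A \emph{core function} is a sum $\sum_{S\in\K^\circ}h_S(x_S)$ with bounded Borel $h_S$. For $i\in J$, a bounded Borel function $\alpha$ is $i$-\emph{centred} for $X$ if
\[
\E[\alpha(X)\mid X_S]=0\qquad\text{whenever } i\in S\in\K .
\]

A \emph{grid} on a cube is a partition of each of its $n$ sides into finitely many intervals of positive length. The products $e=e_1\times\cdots\times e_n$ of these intervals are its \emph{cells}. Their boundaries are null for every copula. Let $\nu_k$ be strictly positive probabilities on finite sets $\Lambda_k$. To \emph{subdivide} the grid according to $(\nu_k)$ is to cut each interval $e_k$ into pieces of lengths $\lambda(e_k)\nu_k(\ell_k)$, labelled by $\ell_k\in\Lambda_k$. The new cells are denoted by $(e,\ell)$, where $\ell=(\ell_1,\ldots,\ell_n)$. A function on $\Lambda_k$ then becomes a function of $x_k$, through the label $\ell_k(x_k)$ of the piece containing $x_k$.

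\section{Sufficient Conditions}

By Lemma 2.1 we have to make a given function nearly additive. We first write a number $z$ approximately as $b(s)-b(t)$ for two random labels $s,t$. The law of $t$ will not depend on $z$, and that of $s$ will be an affine function of $z$.

\begin{lem}
Let $A,\varepsilon>0$. There are a finite set $\Omega$ with a distinguished point $*$, a strictly positive probability $\nu$ on $\Omega$, and real functions $\sigma,b,u$ on $\Omega$ with $u\geq0$ and $\int u\,d\nu\leq\varepsilon$, with the following property. For $z\in[-A,A]$ there are a probability $\rho_z$ and a function $w_z$ on $\Omega^2$, Borel and bounded in $z$, such that
\begin{enumerate}
\item[(1)] the first marginal of $\rho_z$ is $\nu+z\sigma$ and the second is $\nu$;
\item[(2)] both marginals of the signed measure $w_z\rho_z$ are $\nu$;
\item[(3)] $\rho_z(s,*)>0$ for all $s\in\Omega$;
\item[(4)] if $\rho_z(s,t)>0$, then $|z-b(s)+b(t)|+A\,|w_z(s,t)-1|\leq u(s)+u(t)$.
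\end{enumerate}
\end{lem}
\begin{proof}
Take $\delta>0$, integers $M\geq2A/\delta$ and $N\geq2$, and $\eta\in(0,1)$. Put $R=N+2M+1$ and $\Omega=\{0,1,\ldots,N,*\}$. Let $Z$ be uniform on the $R$ integers from $-M$ to $N+M$. Independently, let $\xi\in\{\lfloor z/\delta\rfloor,\lceil z/\delta\rceil\}$ have mean $z/\delta$. Then $|\xi|\leq M$. With $\tau(r)=\min\{\max\{r,0\},N\}$, form the pair
\[
\big(\tau(Z+\xi),\ \tau(Z)\big),
\]
and replace each of its entries by $*$ with probability $\eta$, independently of everything else. Let $\rho_z$ be the law of the resulting pair $(s,t)$, and $\nu$ the law of $t$.

Given $\xi$, the variable $\tau(Z+\xi)$ takes each of the values $1,\ldots,N-1$ with probability $1/R$. It takes the values $0$ and $N$ with probabilities $(M+1-\xi)/R$ and $(M+1+\xi)/R$. Hence (1) holds with
\[
\sigma=\frac{1-\eta}{R\delta}\left(1_{\{N\}}-1_{\{0\}}\right).
\]
We have $|z\sigma|\leq\frac{A}{\delta M}\,\nu\leq\frac12\nu$. Therefore
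\[
\rho_z(s,*)=\eta\,\big(\nu(s)+z\sigma(s)\big)\geq\tfrac12\eta\,\nu(s),
\]
which gives (3). Define
\[
w_z(s,t)=1-1_{\{t=*\}}\,\frac{z\sigma(s)}{\rho_z(s,*)} .
\]
Passing from $\rho_z$ to $w_z\rho_z$ subtracts $z\sigma(s)$ at each point $(s,*)$. As $\sum_s\sigma(s)=0$, we get (2). Moreover $|w_z-1|\leq\frac{2A}{\delta M\eta}1_{\{t=*\}}$.

Let $b(r)=\delta r$ for $r\neq*$, and $b(*)=0$. If $s,t\in\{1,\ldots,N-1\}$, then $s-t=\xi$, so the error $|z-b(s)+b(t)|$ is at most $\delta$. If neither label is $*$, then $|s-t|\leq|\xi|$, so the error is at most $2A+\delta$. In all cases it is at most $A+\delta N$. Thus (4) holds with
\[
u=\delta+2A\cdot1_{\{0,N\}}+\left(A+\delta N+\frac{2A^2}{\delta M\eta}\right)1_{\{*\}} .
\]
Finally,
\[
\int u\,d\nu\leq\delta+\frac{2A^2}{\delta M}+\frac{4A(M+1)}{N}+\eta(A+\delta N).
\]
Choosing $\delta,M,N,\eta$ in this order makes each term at most $\varepsilon/4$.
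\end{proof}

We now hand the two labels to a pair of partners, so that no member of $\K$ sees both. The weights $w_z$ allow us to repeat this for every free index.

\begin{lem}
Suppose $J\neq\emptyset$. Let $\alpha_i$, $i\in J$, be bounded Borel functions on $[0,1]^n$ and let $\varepsilon>0$. There are finite sets $\Lambda_k$, which are singletons for $k\notin J$, strictly positive probabilities $\nu_k$ on them, functions $b_k$ and $u_k\geq0$ on $\Lambda_k$ with $\sum_k\int u_k\,d\nu_k\leq\varepsilon$, and probabilities $\kappa_x$ on $\prod_k\Lambda_k$, depending in a Borel way on $(\alpha_i(x))_{i\in J}$ only, such that the following hold.
\begin{enumerate}
\item[(a)] If $\kappa_x(\ell)>0$, then
\[
\Big|\sum_{i\in J}\alpha_i(x)-\sum_kb_k(\ell_k)\Big|\leq\sum_ku_k(\ell_k).
\]
\item[(b)] There is a point $\ell^*$, not depending on $x$, with $\kappa_x(\ell^*)>0$. Every $\ell$ with $\kappa_x(\ell)>0$ can be turned into $\ell^*$ by changing one component at a time, through points of positive $\kappa_x$-probability.
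\item[(c)] Let $X$ be any random vector for which each $\alpha_i$ is $i$-centred, and let $L$ have conditional law $\kappa_X$ given $X$. Then for every $S\in\K$ the vector $L_S$ is independent of $X_S$ and has law $\bigotimes_{k\in S}\nu_k$.
\end{enumerate}
\end{lem}
\begin{proof}
We treat the free indices in successive rounds. At any time, $y_k$ consists of $x_k$ and the labels handed to $k$ so far. Each untreated $j\in J$ carries a bounded function $\beta_j(y)$, initially $\alpha_j(x)$.

To treat $i$, choose a partner $i'$ and a bound $A>0$ for the sum of the $|\beta_j|$ over all untreated $j$. Apply Lemma 4.1 with $A$ and $\varepsilon/(2n)$. Put $z=\beta_i(y)$, draw $(s,t)$ from $\rho_z$, hand $s$ to $i$ and hand $t$ to $i'$. Discard $\beta_i$, and replace every remaining $\beta_j$ by $\beta_j(y)\,w_z(s,t)$.

After the last round let $\ell_k$ be the list of labels handed to $k$, and $\kappa_x$ the law of $\ell$. Let $\Lambda_k$ and $\nu_k$ be the products of the corresponding sets $\Omega$ and probabilities $\nu$. Only free indices have received labels.

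By (4), the decrease of $\sum_j\beta_j$ in one round differs from $b(s)-b(t)$ by at most $u(s)+u(t)$. This sum starts as $\sum_i\alpha_i(x)$ and ends as $0$. Adding over the rounds and collecting the terms that belong to each $k$, we obtain $b_k$, $u_k$ and (a).

For (b), let $\ell^*$ be the point all of whose labels are $*$. Go through the rounds in reverse order, changing $(s,t)$ first to $(s,*)$ and then to $(*,*)$. By (3) these pairs have positive probability whatever the earlier labels are.

For (c), let $Y$ be the random value of $y$. We claim that before each round
\[
\E[\beta_j(Y)\mid Y_S]=0\qquad\text{for untreated } j\text{ and } j\in S\in\K .
\]
This holds at the start. In the round for $i$, a set $S\in\K$ contains at most one of $i,i'$, so it receives at most one new label. If it receives $s$, then for untreated $j\in S\setminus\{i\}$ and bounded $f$, property (2) gives
\[
\E\big[\beta_j(Y)\,w_z(s,t)\,f(Y_S,s)\big]=\E\Big[\beta_j(Y)\sum_{r\in\Omega}f(Y_S,r)\,\nu(r)\Big]=0 .
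\]
The same computation applies if $S$ receives $t$ or no label. This proves the claim.

By (1), the label $t$ is independent of $Y$ and has law $\nu$. If $i\in S\in\K$, then by (1) and the claim
\[
\mathbb P(s=r\mid Y_S)=\nu(r)+\sigma(r)\,\E[\beta_i(Y)\mid Y_S]=\nu(r).
\]
So each label received by $S$ has its prescribed law and is independent of the vector formed by $X_S$ and all labels received by $S$ earlier. This is (c).
\end{proof}

\begin{thm}
Let $C$ be a copula with a density $c$ which is continuous and positive on $(0,1)^n$. Let $\K$ be a pattern with $J\neq\emptyset$, and suppose that
\begin{equation}\tag{$\star$}
\text{every core function $h$ with $\E_C[h(X)\mid X_k]=0$ for all $k\in[n]$ vanishes a.e.}
\end{equation}
Then $C$ is a uniform limit of extreme copulas, each having exactly the $\K$-margins of $C$.
\end{thm}
\begin{proof}
Adding all subsets of $[n]\setminus J$ to $\K$ changes neither $J$ nor the core, so we may assume $[n]\setminus J\in\K$. Then $S\cup\{k\}\in\K$ for all $S\in\K^\circ$ and $k\in[n]$. Hence for a core function $h$ the conditional expectations $\E[h(X)\mid X_k]$ are determined by the $\K$-margins.

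Let $\mathcal R$ be the set of copula densities $q$ such that
\begin{itemize}
\item $q$ has the $\K$-margins of $C$;
\item $q-c$ is a finite linear combination of indicators of boxes with closure in $(0,1)^n$;
\item $q$ is essentially bounded away from $0$ on each compact subset of $(0,1)^n$.
\end{itemize}
Its $d_\infty$-closure $\overline{\mathcal R}$ is compact, contains $C$, and consists of copulas with the $\K$-margins of $C$. Fix $q\in\mathcal R$, a continuous $\varphi$ and $\varepsilon>0$. We shall find members of $\mathcal R\cap O(\varphi,4\varepsilon)$ arbitrarily close to $q$. By Baire's theorem the extreme copulas are then dense in $\overline{\mathcal R}$, which proves the theorem.

\emph{Step 1.} Let $W_i$ be the space of functions which are $i$-centred for $q$ and vanish outside a compact subset of $(0,1)^n$. We show that the additive functions and the spaces $W_i$, $i\in J$, together span a dense subspace of $L^1(q)$.

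Let $h$ be a bounded Borel function annihilating all of them. Take the Hoeffding decomposition of $h$ on $B=[\delta,1-\delta]^n$, with respect to normalized Lebesgue measure. If $T\notin\K^\circ$, choose $i\in J$ with $T\cup\{i\}\notin\K$. Every $S\in\K$ containing $i$ misses some index of $T$. Integrating in that variable shows that $1_Bh^T/q\in W_i$. Therefore
\[
0=\int_Bh\,h^T\,d\lambda^n=\int_B(h^T)^2\,d\lambda^n .
\]
As $\delta\to0$, the components on $B$ converge pointwise on $(0,1)^n$ to the components on the whole cube. So these also vanish a.e.\ for $T\notin\K^\circ$, and $h$ is a.e.\ equal to a core function. Since $h$ annihilates the additive functions, $\E[h(X)\mid X_k]=0$ under $q$, and hence under $C$. By $(\star)$ we get $h=0$ a.e., and the Hahn--Banach theorem gives the density.

\emph{Step 2.} Choose a continuous additive $a$ and $\alpha_i\in W_i$ with
\[
\int\Big|\varphi-a-\sum_{i\in J}\alpha_i\Big|\,q\,d\lambda^n<\varepsilon ,
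\]
and apply Lemma 4.2. Let $X$ have density $q$ and let $L$ be as in part (c). The function
\[
G(x,\ell)=\Big|\varphi(x)-a(x)-\sum_kb_k(\ell_k)\Big|
\]
is bounded and is continuous in $x$. By (a) and (c), $\E\,G(X,L)<2\varepsilon$.

Choose a cube $B=[\delta,1-\delta]^n$ outside which all $\alpha_i$ vanish, and $\theta\in(0,1)$, such that
\[
\big(1-(1-\theta)\,\mathbb P(X\in B)\big)\sup G\leq\varepsilon .
\]
Take a grid on $B$ on whose cells $q-c$ is a.e.\ constant, and let $\bar q$ be the step function obtained by averaging $q$ over each cell. If the grid is fine enough, then $q\geq(1-\theta/2)\bar q$ a.e.\ on $B$, and each $G(\cdot,\ell)$ varies by at most $\varepsilon$ on each cell. Subdivide the grid according to $(\nu_k)$. Let $p$ be the step function which spreads the mass $\mathbb P(X\in e,\,L=\ell)$ uniformly over the cell $(e,\ell)$. Put $p=\bar q=0$ outside $B$, and define
\[
q'=q+(1-\theta)(p-\bar q).
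\]
Each $\alpha_i$ remains $i$-centred when $X$ is conditioned on $B$. So (c) gives, for $S\in\K$,
\[
\mathbb P(X\in B,\ X_S\in e_S,\ L_S=\ell_S)=\mathbb P(X\in B,\ X_S\in e_S)\prod_{k\in S}\nu_k(\ell_k).
\]
This says that $p$ and $\bar q$ have the same $\K$-margins. Also $q'\geq\frac\theta2\,\bar q$ a.e.\ on $B$. Hence $q'\in\mathcal R$.

Extend each $\ell_k(x_k)$ by a constant outside $[\delta,1-\delta]$. The density $q'$ is the sum of $(1-\theta)p$ and a non-negative function with integral $1-(1-\theta)\mathbb P(X\in B)$. Therefore
\[
\int G(x,\ell(x))\,q'(x)\,d\lambda^n(x)\leq\big(\E\,G(X,L)+\varepsilon\big)+\varepsilon<4\varepsilon ,
\]
so $q'\in O(\varphi,4\varepsilon)$. Finally, $q'$ and $q$ agree outside $B$ and give the same mass to each cell $e$. Their copulas thus differ by at most $n$ times the largest length of an interval of the grid, which can be made as small as we wish.
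\end{proof}

\begin{cor}
If $\K$ is admissible, then every copula with a continuous positive density on $(0,1)^n$ is a uniform limit of extreme copulas with the same $\K$-margins.
\end{cor}
\begin{proof}
We have $J\neq\emptyset$, and every core function $h$ is additive. If $\E[h(X)\mid X_k]=0$ for all $k$, then $h$ is orthogonal to itself. So $(\star)$ holds.
\end{proof}

\begin{exmp}
Let $n\geq3$, and let $\K$ consist of all subsets of $\{3,\ldots,n\}$ and all sets of size at most two other than $\{1,2\}$. Then $J=\{1,2\}$, and no triple in $\K$ contains a free index. So $\K$ is admissible. Hence there is an extreme copula in which $(X_1,X_2)$ is the only dependent pair and $X_3,\ldots,X_n$ are mutually independent. Likewise, all but one of the bivariate margins of any non-degenerate Gaussian or Student copula can be reproduced exactly by a single extreme copula.
\end{exmp}

\begin{exmp}
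Let $n\geq4$, and let $\K$ consist of all sets which do not contain both $1$ and $2$. We are then prescribing two $(n-1)$-dimensional margins. The core functions are the bounded Borel functions of $(x_3,\ldots,x_n)$, and $\K$ is not admissible. Nevertheless $(\star)$ can hold. Enumerate the non-constant products $\prod_{k\geq3}\cos(\pi m_kx_k)$, with integers $m_k\geq0$, as $\chi_1,\chi_2,\ldots$, and put
\[
c(x)=1+\sum_{r\geq1}\delta_r\cos(\pi rx_1)\,\chi_r(x_3,\ldots,x_n).
\]
For sufficiently small $\delta_r>0$ this is a positive $C^\infty$ copula density, uniformly as close to $1$ as we like. If a core function $h$ has $\E[h(X)\mid X_1]=0$, then testing against $1$ and $\cos(\pi rX_1)$ gives $\int h=\int h\chi_r=0$ for all $r$. So $h=0$ a.e. Thus there is an extreme copula in which $X_2,\ldots,X_n$ are mutually independent, while $(X_1,X_3,\ldots,X_n)$ has a smooth density arbitrarily close to $1$. By the next theorem this density cannot be exactly $1$.
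\end{exmp}

\section{Necessary Conditions}

\begin{thm}
If $\K$ is not admissible, then $\mathcal C_\K$ contains no extreme copula.
\end{thm}
\begin{proof}
Let the law of $X$ lie in $\mathcal C_\K$, and choose distinct $j,j'$ with $\{j,j'\}\in\K^\circ$. A non-free co-ordinate is independent of every other single co-ordinate, and $j,j'$ are not free. So with $\delta=1/(2n)$ the event $H=\{X_j\leq\delta,\ X_{j'}\leq\delta\}$ has probability $\delta^2$. Define
\[
h=1_H-\delta^2-\sum_{k\notin J}\big(\mathbb P(H\mid X_k)-\delta^2\big).
\]
The $k$th summand has mean zero and is independent of $X_i$ for every $i\neq k$. This gives $\E[h\mid X_i]=0$ for $i\notin J$. If $i\in J$, then $\{j,j',i\}\in\K$, so $H$ is independent of $X_i$ and again $\E[h\mid X_i]=0$.

Each $X_k$ is independent of at least one of $X_j,X_{j'}$, so $\mathbb P(H\mid X_k)\leq\delta$. Hence
\[
h\geq1-\delta^2-n\delta>0\qquad\text{almost surely on }H .
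\]
By Lemma 2.1 the copula is not extreme.
\end{proof}

\begin{thm}
Let $C$ have a continuous positive density on $(0,1)^n$. Suppose that $J\neq\emptyset$ and $[n]\setminus J\in\K$. Then some extreme copula has the $\K$-margins of $C$ if and only if $(\star)$ holds.
\end{thm}
\begin{proof}
Sufficiency is Theorem 4.3. Suppose a core function $h$ violates $(\star)$, and let $P$ be any copula with the $\K$-margins of $C$. As at the start of the proof of Theorem 4.3, $\E_P[h(X)\mid X_k]=0$ for all $k$. The function $h$ depends only on the non-free co-ordinates, whose joint law is the same under $P$ and $C$. So $h$ does not vanish $P$-almost everywhere, and $P$ is not extreme.
\end{proof}

\begin{exmp}
For $n\geq4$, no extreme copula shares two $(n-1)$-dimensional margins with a non-degenerate Gaussian copula. To see this, take $\K$ as in Example 4.2. Let $(Z_1,\ldots,Z_n)$ be the underlying normal vector and $\gamma$ the density of $(Z_3,Z_4)$. For each $k$ choose a non-zero direction $v_k\in\mathbb R^2$ along which the linear regression of $Z_k$ on $(Z_3,Z_4)$ is constant. For a non-zero smooth $\psi$ with compact support in $\mathbb R^2$, the function
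\[
h=(\partial_{v_1}\cdots\partial_{v_n}\psi)/\gamma
\]
is bounded and non-zero. For bounded Borel $f$, the function $\E[f(Z_k)\mid Z_3,Z_4]$ is constant along $v_k$. Integrating along this direction gives $\E[h(Z_3,Z_4)f(Z_k)]=0$. So $(\star)$ fails.
\end{exmp}

For general prescribed margins, when $\K$ is inadmissible and $[n]\setminus J\notin\K$, we do not claim that $(\star)$ is necessary. For independent margins there is no gap, as we now show.

\section{A construction of a dense set with a given pattern}

The sufficient conditions of [1] give more than extremality: the copula is the only one on the set which carries it. We shall obtain this property, with a closed set, for every admissible pattern.

\begin{defn}
A \emph{grid copula} is a copula whose density is constant on the cells of a given grid on $[0,1]^n$. Let $E$ be its set of cells of positive mass. A \emph{move} passes from a cell of $E$ to another cell of $E$ by changing the interval in one free co-ordinate. The grid copula is \emph{anchored} if there are intervals $e_i^*$, $i\in J$, such that all cells with $e_J=e_J^*$ lie in $E$, and every cell of $E$ can be joined to one of these by moves.
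\end{defn}

A grid copula with positive density is anchored. An anchored copula stays anchored if every interval is halved: first move to the left halves in the free co-ordinates, and then follow the old moves.

\begin{lem}
Let $\K$ be admissible, let $P\in\mathcal C_\K$ be an anchored grid copula, let $\varphi$ be constant on its cells, and let $\varepsilon>0$. There is an anchored grid copula $P'\in\mathcal C_\K$ on a finer grid, giving each old cell the same mass as $P$, such that
\[
\Big|\int\varphi\,dQ_1-\int\varphi\,dQ_2\Big|\leq2\varepsilon
\]
for any two copulas $Q_1,Q_2$ concentrated on the closed support of $P'$.
\end{lem}
\begin{proof}
Give $\mathbb R^E$ the inner product of $L^2(P)$. For $i\in J$ let $V_i$ be the span of the functions of $e_S$, where $i\in S\in\K$. Members of $V_i^\perp$, extended by zero to the other cells, are $i$-centred for $P$.

Let $h\in\bigcap_{i\in J}V_i$. A free index $k$ has a partner $i$, and no set in $\K$ contains both. Since $h\in V_i$, a move in co-ordinate $k$ does not change $h$. So $h(e)=h(e_J^*,e_{[n]\setminus J})$ for all $e\in E$. The right side is defined on the full product of the non-free partitions. For each $i\in J$ it is a sum of functions of $e_{S\setminus J}$ with $i\in S\in\K$. Its Hoeffding component indexed by $T$ therefore vanishes unless $T\cup\{i\}\in\K$ for all $i\in J$. By admissibility, $h$ is additive on $E$. Since
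\[
\mathbb R^E=\bigcap_{i\in J}V_i\ \oplus\ \sum_{i\in J}V_i^\perp ,
\]
we can write $\varphi=a+\sum_{i\in J}\alpha_i$ on the cells of $E$, with $a$ additive and $\alpha_i\in V_i^\perp$.

Apply Lemma 4.2 to these $\alpha_i$. The probability $\kappa_x$ is the same for all $x$ in a cell $e$; call it $\kappa_e$. Subdivide the grid according to $(\nu_k)$, and let $P'$ spread the mass $P(e)\kappa_e(\ell)$ uniformly over $(e,\ell)$. For $S\in\K$, part (c) shows that the $S$-margin of $P'$ gives $(e_S,\ell_S)$ the mass $\prod_{k\in S}\lambda(e_k)\nu_k(\ell_k)$, which is its volume. Hence $P'\in\mathcal C_\K$.

By (b), each cell $(e,\ell)$ of positive mass can be joined by moves to $(e,\ell^*)$, and all cells $(e,\ell^*)$ with $e\in E$ have positive mass. The non-free intervals have not been cut. So $P'$ is anchored by the intervals $(e_i^*,\ell_i^*)$, $i\in J$.

If a copula $Q$ is concentrated on the support of $P'$, then (a) gives
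\[
\Big|\varphi-a-\sum_kb_k\Big|\leq\sum_ku_k\qquad Q\text{-almost everywhere}.
\]
The right side has $Q$-integral at most $\varepsilon$, and the integral of $a+\sum_kb_k$ does not depend on $Q$. This proves the estimate.
\end{proof}

\begin{thm}
Let $\K$ be admissible, $C\in\mathcal C_\K$ and $\varepsilon>0$. There is a closed set $D\subseteq[0,1]^n$ on which exactly one copula $Q$ is supported. This copula is extreme, its independence pattern is exactly $\K$, and $d_\infty(Q,C)<\varepsilon$.
\end{thm}
\begin{proof}
Let $\zeta=1$ on $[0,\frac12)$ and $\zeta=-1$ on $[\frac12,1]$, and put $\zeta_T(x)=\prod_{k\in T}\zeta(x_k)$. The positive density
\[
1+2^{-n}\sum_{T\subseteq[n],\ T\notin\K}\zeta_T
\]
defines a copula $C^\sharp\in\mathcal C_\K$ with $\int\zeta_T\,dC^\sharp=2^{-n}$ for all $T\notin\K$. Choose $0<\theta<\min\{1,\varepsilon/2\}$ such that all these integrals are non-zero under $(1-\theta)C+\theta C^\sharp$. This excludes only finitely many $\theta$.

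Take the grid of size $1/m$, with $m$ even and $n/m<\varepsilon/2$. Let $P_0$ be the grid copula with the same cell masses as this mixture. It lies in $\mathcal C_\K$ and is anchored, since its density is positive. Any copula $Q$ with these cell masses satisfies $d_\infty(Q,C)\leq\theta+n/m<\varepsilon$. It also satisfies $\int\zeta_T\,dQ\neq0$ for $T\notin\K$, so no such $T$ belongs to its independence pattern.

Let $(\varphi_r)$ be a uniformly dense sequence of continuous functions on $[0,1]^n$ in which each term occurs infinitely often. Given $P_{r-1}$, halve all intervals repeatedly until $\varphi_r$ is within $1/r$ of a function constant on the cells. Apply Lemma 6.1 to that function with $1/r$ in place of $\varepsilon$, and call the result $P_r$. The closed supports $D_r$ of the $P_r$ decrease, and any two copulas supported on $D_r$ satisfy
\[
\Big|\int\varphi_r\,dQ_1-\int\varphi_r\,dQ_2\Big|\leq\frac4r .
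\]
Hence at most one copula is supported on $D=\bigcap_rD_r$. A limit point $Q$ of $(P_r)$ is supported on every $D_r$, and so on $D$. It lies in $\mathcal C_\K$ and has the cell masses of $P_0$. Thus its pattern is exactly $\K$ and $d_\infty(Q,C)<\varepsilon$. Two copulas with midpoint $Q$ are both supported on $D$, so $Q$ is extreme.
\end{proof}

\begin{cor}
For a pattern $\K$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\K$ is admissible.
\item[(ii)] $\K$ is the independence pattern of an extreme copula.
\item[(iii)] $\mathcal C_\K$ contains an extreme copula.
\item[(iv)] The extreme copulas in $\mathcal C_\K$ form a dense $G_\delta$ subset of $\mathcal C_\K$.
\item[(v)] Every copula with a continuous positive density on $(0,1)^n$ shares its $\K$-margins with an extreme copula.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem 6.2 and Section 2, (i) implies (ii) and (iv). By the corollary in Section 4 it implies (v). Each of (ii), (iv) and (v) implies (iii); for (v), take the independence copula. Theorem 5.1 shows that (iii) implies (i).
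\end{proof}

So in every class $\mathcal C_\K$, either no copula is extreme or a typical one is, in the sense of Baire category. The density of extreme copulas shown in [1] is the case without constraints.

\section{Application}

Let $F_1,\ldots,F_n$ be continuous distribution functions. As in [1], consider the problem of maximizing $\E\,g(Y)$ over all laws of $Y$ with these marginals, where $g:\mathbb R^n\to\mathbb R$ is bounded and continuous. No independence is imposed. We can say exactly how much independence optimality alone can force.

\begin{thm}
A pattern $\K$ is the independence pattern of the unique maximizer of such a problem, for some bounded continuous $g$, if and only if $\K$ is admissible. For marginals uniform on $[0,1]$, the function $g$ can be taken to be $C^\infty$.
\end{thm}
\begin{proof}
As the $F_k$ are continuous, $Y\mapsto(F_1(Y_1),\ldots,F_n(Y_n))$ induces an affine bijection from the laws with these marginals onto the copulas, and it preserves independence patterns. A unique maximizer of an affine functional is an extreme point. So its pattern is admissible by Theorem 5.1.

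Conversely, let $\K$ be admissible and take $D$ and $Q$ from Theorem 6.2. Like every closed subset of $\mathbb R^n$, the set $D$ is the zero set of a bounded non-negative $C^\infty$ function $\psi$. Put
\[
g(y)=-\psi\big(F_1(y_1),\ldots,F_n(y_n)\big),
\]
or $g=-\psi$ in the uniform case. Then $\E\,g(Y)\leq0$, with equality exactly when the copula of $Y$ is supported on $D$, that is, when it equals $Q$.
\end{proof}

In particular, for every $n\geq3$ there is a smooth objective on $[0,1]^n$ whose unique optimal copula makes every pair other than $(X_1,X_2)$ independent. Each co-ordinate is then independent of some other one. Hence this optimizer gives probability zero to the graph of every Borel map from a single co-ordinate to the remaining ones.

\section{References}

\begin{description}
\item[{[1]}] \textsc{P. P. Ghosh, S. K. Bhandari}: Characterization of Extreme Copulas. arXiv:1709.02472, 2017.
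\item[{[2]}] \textsc{R. G. Douglas}: On extremal measures and subspace density. Michigan Math. J. 11, 243--246, 1964.
\item[{[3]}] \textsc{J. Lindenstrauss}: A remark on extreme doubly stochastic measures. Amer. Math. Monthly 72, 379--382, 1965.
\item[{[4]}] \textsc{V. Losert}: Counter-examples to some conjectures about doubly stochastic measures. Pacific J. Math. 99, 387--397, 1982.
\item[{[5]}] \textsc{K. Hestir, S. C. Williams}: Supports of doubly stochastic measures. Bernoulli 1, 217--243, 1995.
\item[{[6]}] \textsc{G. Bauch, M. Nendel, A. Sgarabottolo}: Extreme points of sets of probability measures and $\varphi$-divergences. arXiv:2608.13358, 2026.
\item[{[7]}] \textsc{N. P. Dietrich, J. Fern\'andez S\'anchez, W. Trutschnig}: On $d$-stochastic measures with fractal support and uniform $(d-1)$-marginals, and related results. arXiv:2604.08505, 2026.
\item[{[8]}] \textsc{N. A. Gladkov, A. V. Kolesnikov, A. P. Zimin}: On multistochastic Monge--Kantorovich problem, bitwise operations, and fractals. Calc. Var. Partial Differential Equations 58, article 173, 2019.
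\item[{[9]}] \textsc{P. Mikusi\'nski, H. Sherwood, M. D. Taylor}: Shuffles of Min. Stochastica 13, 61--74, 1992.
\item[{[10]}] \textsc{W. Hoeffding}: A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325, 1948.
\item[{[11]}] \textsc{C. E. Shannon}: Communication theory of secrecy systems. Bell System Tech. J. 28, 656--715, 1949.
\end{description}

\end{document}
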